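\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PA}{\Pi^{PA}}
\newcommand{\CP}{\Pi^{CP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{The Value and the Complexity of Price Commitment\\ for Indivisible Storable Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells an indivisible storable good over $T$ periods to finitely many strategic consumers, who have unit demand per period, linear storage costs and free disposal. We ask how much the retailer gains by preannouncing its prices, relative to its best (possibly randomized) subgame perfect equilibrium under contingent pricing. Let $D$ be the number of positive valuations in the market. First, we show that the worst-case gain is a factor of exactly $H_D=1+\frac12+\dots+\frac1D$ in terms of $D$, and $\Theta(\log T)$ in terms of $T$. Second, we show that computing the contingent pricing revenue is PSPACE-hard, even in markets where all equilibria give the same revenue. Pure equilibria may also fail to exist. Third, for every $\eps>0$, it is PSPACE-hard to distinguish markets where the retailer loses at most an $\eps$ fraction of its revenue without commitment from markets where it loses a factor of at least $(1-\eps)\ln D$. Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time estimate of the optimal contingent revenue has an asymptotically better guarantee, in terms of $D$, than the revenue of the best fixed price. These results answer two questions of Berbeglia, Rayaprolu and Vetta.
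\end{abstract}

\section{Introduction}
A retailer whose customers can stockpile has two basic ways of setting prices. Under \emph{preannounced} pricing it commits to a price schedule. Under \emph{contingent} pricing it chooses each price when the period arrives, and consumers act on what they expect it to do later. How much revenue can depend on this choice? Can a retailer who knows every valuation work out whether commitment is worth having?

For durable goods, the study of commitment goes back to \citet{coase}. He argued that buyers who expect price cuts will wait, and that this removes the seller's market power. \citet{gul} proved this for stationary equilibria with a continuum of buyers. With finitely many buyers, \citet{bagnoli} found equilibria in which the seller extracts the whole surplus. \citet{bsv} then treated finitely many buyers and a finite horizon. They constructed an equilibrium by a polynomial-time dynamic program, and showed that equilibria with the skimming property earn at most twice the static monopoly profit.

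For storable goods, the danger is that buyers who expect price rises will buy early. \citet{dudine} showed that, for a divisible good and under regularity assumptions, a lack of commitment raises prices and lowers profits. Related work considers oligopoly \citep{anton} and inventories held by the producer \citep{antoniou}.

Our starting point is the model with indivisible units of \citet{brv}. They compute optimal preannounced prices in polynomial time, a result that \citet{ghomi} extend to goods with a bounded shelf-life. They also show that contingent pricing can beat preannounced pricing by a logarithmic factor. Two of their closing questions concern contingent pricing. The first is whether preannounced pricing can be better by an unbounded factor. The second is whether the equilibrium algorithm of \citet{bsv} extends to storable goods, or whether the problem is hard. To our knowledge, both have remained open.

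Subgame perfect equilibria are known to be PSPACE-hard to compute in sequential scheduling \citep{paesleme} and in picking games \citep{kalinowski}, and optimal equilibria of normal-form games are hard to approximate \citep{conitzer}. In those games the players affect one another directly. Here a consumer's utility depends only on her own actions and on one anonymous price per period. Every interaction has to pass through a retailer who is itself optimizing.

\subsection{Contributions}
We work in the multi-buyer model of \citet{brv} with linear storage costs. Consumers may discard unwanted units, and equilibria may be randomized. Let $D$ be the number of positive valuations and $T$ the number of periods.

We first determine the worst-case value of commitment (Section~\ref{sec:value}). When valuations rise slightly faster than the cost of storage, commitment extracts almost the entire surplus, but every equilibrium earns essentially the fixed-price revenue. This gives gaps approaching $H_D$ and $H_T$, in markets that have pure equilibria. Conversely, in any market, every Markov equilibrium earns at least a $1/\min\{H_D,\,3\ln T+6\}$ fraction of the commitment revenue.

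Our main results show that the value of commitment in a \emph{given} market is intractable. Computing the equilibrium revenue is PSPACE-hard, with valuations written in binary, even when all equilibria have the same revenue and each consumer wants the good in at most four periods (Section~\ref{sec:hard}). So no rule for selecting an equilibrium avoids the difficulty. The same construction gives a market with no pure equilibrium, which is why we allow randomization.

Finally, it is PSPACE-hard to tell whether commitment adds almost nothing to the retailer's best equilibrium revenue, or multiplies it by at least $(1-\eps)\ln D$ (Section~\ref{sec:approx}). The best fixed price always approximates that revenue within $H_D$. Its approximation threshold is therefore $\ln D$, including the leading constant.

\section{The Model}\label{sec:model}
There are $N$ consumers and $T$ periods. Consumer $i$ obtains $u_{i,t}\ge0$ if she consumes a unit in period $t$, and nothing from further units in that period. In each period the retailer, whose costs are zero, posts a price $p_t\ge0$. The consumers then decide simultaneously how many units to buy, whether to consume, and how many units to store. Any other units are discarded. Storage costs $c$ per unit per period. A consumer's utility is the value she consumes less her payments and storage costs.

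Stocks are initially empty, and valuations and past actions are public. To keep the consumers' action sets finite, we bound stocks by $T$ and purchases by $T+1$; larger bounds would change nothing. In computational statements the valuations are listed as rationals in binary.

An \emph{equilibrium} is a subgame perfect equilibrium in behavioural strategies. It is \emph{Markov} if actions depend only on the period, the stocks and the current price. Revenues and utilities are expectations, and statements about equilibrium actions hold with probability one.

Let $\CP$ be the supremum of the revenue over all equilibria. Let $\PA$ be the optimal revenue from preannounced prices, and $\Pi^F$ the optimal revenue from a fixed price, with ties broken in the retailer's favour. We call a price \emph{prohibitive} if it exceeds the sum of all valuations.

A consumer is \emph{simple} if she has a positive valuation in only one period, her \emph{date}. She is \emph{waiting} if her date has not passed and she has no stock.

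\subsection{Equilibria}
\begin{lemma}\label{lem:exist}
Every market has a Markov equilibrium. Moreover, suppose that for some period $t$ an equilibrium of the subgame starting at $t$ is prescribed for each stock vector. Then these extend to an equilibrium of the whole game.
\end{lemma}
\begin{proof}
Use backward induction. Given the stocks and the continuation payoffs, each price defines a finite game among the consumers. Its set of mixed equilibria is nonempty and has a closed graph in the price. All prohibitive prices are equivalent, so we may restrict to a compact interval. Choose a price and a consumer equilibrium that jointly maximize the retailer's payoff, and choose any consumer equilibrium at each other price.
\end{proof}

We use three observations throughout, often without comment.
\begin{enumerate}
\item At any history, a consumer can secure her \emph{autarky utility}, the best she can do without further purchases. It is non-negative. So her expected payments are at most the sum of her remaining valuations, and she never spends more than this sum in one period.
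\item In the last period in which she has a positive valuation, a consumer without stock buys if the price is below that valuation.
\item If the retailer can approach a payoff by undercutting some price slightly, then it earns at least that payoff in equilibrium. We say that it can \emph{guarantee} this payoff. In particular, when continuation payoffs do not depend on the current price, it earns the static monopoly revenue.
\end{enumerate}

\subsection{An Example}
Let $c=1$ and $T=2$. One consumer has value $1$ in period~1, and another has value $2.1$ in period~2. The preannounced prices $(1,2)$ earn $3$. Without commitment, the second consumer knows that she will be charged $2.1$ if she waits. So any price that attracts the first consumer also makes the second one stockpile, and earns at most $2$. The retailer prefers to abandon the first consumer, and $\CP=2.1$. Its inability to promise a discount of $0.1$ costs it $0.9$.

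\section{The Value of Commitment}\label{sec:value}
\subsection{Rising Markets}
We now extend the example. Let $c=1$, let $b\ge0$ and $M\ge1$ be integers, and let $0<\rho<1$. Set
\[
\eps_t=\rho^{M+1-t},\qquad v(t)=t+b+\eps_t\qquad(1\le t\le M).
\]
A \emph{rising block} consists of $K$ simple consumers with dates $d_i\in\{1,\dots,M\}$ and valuations $v(d_i)$. Write
\[
S=\sum_i(d_i+b),\qquad F=\max_d\ (d+b)\cdot|\{i:d_i\ge d\}|.
\]
The preannounced prices $p_t=t+b$ earn $S$, which is within $K\rho$ of the total value of the block. The next lemma is stated so that we can reuse it in Section~\ref{sec:approx}.

\begin{lemma}\label{lem:run}
Take an equilibrium of a market that contains a rising block. Suppose that, on the equilibrium path, $p_t\ge v(t)$ whenever a block consumer is waiting. Suppose also that each block consumer pays for at most one unit, which she keeps for her date. Then the block pays at most $F+2\rho K^2S$ in expectation.
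\end{lemma}
\begin{proof}
For $d_i<d_j$, let $E_{ij}$ be the event that $i$ is served but $j$ has not bought by the end of period $d_i$. On this event there is a first period $t\le d_i$ in which $j$ is waiting and $p_t\le t+b+\eps_{d_i}$.

By buying in that period, $j$ would obtain at least $\eps_{d_j}-\eps_{d_i}$. Her realized utility is always at most $\eps_{d_j}$. It is at most $\eps_{d_j}-\eps_{d_i+1}$ if she is still waiting after period $d_i$. Therefore $\Pr(E_{ij})\le\eps_{d_i}/\eps_{d_i+1}=\rho$.

Suppose that no $E_{ij}$ occurs, and let $d$ be the earliest date of a consumer who is served. Every sale then occurs by period $d$, at a price of at most $d+b+\rho$, to a consumer whose date is at least $d$. So the block pays at most $F+K\rho$. It never pays more than $S+K\rho$, and a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:rising}
In a market that consists of a rising block, every equilibrium has revenue between $F$ and $F+2\rho K^2S$. Moreover, a pure Markov equilibrium exists.
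\end{theorem}
\begin{proof}
A constant price guarantees $F$. For the upper bound, we show by backward induction that the following holds at every history. If someone is waiting then $p_t\ge v(t)$, and a consumer with stock keeps a unit for her date and pays nothing more.

Take a consumer with date $d>t$. By induction, ending period $t$ with one unit is worth $t+b+\eps_d$ to her, net of storage. Ending it with none is worth at most $\eps_d-\eps_{t+1}$. So consumers with stock keep a unit, and at any price below $v(t)$ all waiting consumers buy. There is no later revenue, so a slightly higher price would be better. This completes the induction. At a price of at least $v(t)$ nobody buys a unit in order to discard it, so Lemma~\ref{lem:run} applies.

For existence we adapt the threat prices of \citet{bsv}. For a nonempty set $A$ of consumers, let
\[
f(A)=\max_d\ v(d)\cdot|\{i\in A:d_i\ge d\}|,
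\]
and let $\mu(A)$ be the largest maximizer. Suppose $A$ is the set of consumers waiting in period $t$. The retailer posts $v(t)$ if $A\neq\emptyset$ and $\mu(A)=t$, and a prohibitive price otherwise. Consumers with stock keep one unit for their date.

At a price $t+b+y$, waiting consumers with date $t$ buy if and only if $y\le\eps_t$. Sort the other waiting consumers by increasing date, and let $A_k$ be the first $k$ of them. Take the largest $k$ such that $k=0$ or $\eps_{\mu(A_k)}\le y$. The members of $A_k$ wait, and the others buy one unit.

Starting from $A$, these strategies give $f(A)$ to the retailer and $\max\{0,\eps_{d_i}-\eps_{\mu(A)}\}$ to consumer $i$. So the members of $A_k$ are right to wait. If a buyer $i$ waits instead, the waiting set becomes $A_k\cup\{i\}$. This set is obtained from $A_{k+1}$ by moving its last date weakly later, which cannot decrease $\mu$. As $\eps_{\mu(A_{k+1})}>y$, she is right to buy.

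It remains to check the retailer. If $y\le\eps_t$, everyone buys and it earns at most $f(A)$. If $y>\eps_t$, any current buyers pay less than $v(t+1)$. Their dates are at least $d$, where $d=\mu(A_k)$ if $k\ge1$ and $d=t+1$ otherwise. All sales are then at prices of at most $v(d)$, to consumers with dates at least $d$. Again the revenue is at most $f(A)$.
\end{proof}

\subsection{Tight Bounds}
\begin{theorem}\label{thm:value}
\emph{(i)} For every $n\ge1$ and $\eps>0$, there is a market with $D=n$, and a market with $T=n$, each of which has a pure equilibrium and satisfies $\PA\ge(H_n-\eps)\,\CP$.

\emph{(ii)} In every market, the revenue $R$ of any Markov equilibrium satisfies $R\ge\Pi^F$ and
\[
\PA\le\min\{H_D,\ 3\ln T+6\}\cdot R.
\]
Furthermore, $\Pi^F\le\CP\le H_D\,\Pi^F$.
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{thm:rising} with $b=0$ and $\rho$ small. For the first market, use the dates $d_i=n!/i$ for $i\le n$. For the second, let $M=n$ and let exactly $n!/d$ consumers have date at least $d$. In both cases $F=n!$ and $S=n!\,H_n$.

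(ii) In a Markov equilibrium, consumer $i$ consumes in period $t$ whenever $u_{i,t}>p_t$. Otherwise she could buy and consume one more unit without changing the state.

Suppose the retailer deviates by slightly undercutting a fixed list of prices $\pi_t$. Then every valuation $u_{i,t}\ge\pi_t>0$ is served. The unit consumed was bought at essentially $\pi_t$ or more in two cases:
\begin{enumerate}
\item[(a)] the list is non-increasing;
\item[(b)] consumer $i$ is \emph{small}, meaning that her valuations sum to less than $c$, so that she never stores.
\end{enumerate}
By (a), $R\ge\Pi^F$. As observed by \citet{brv}, the $j$th largest valuation is at most $\Pi^F/j$, so the valuations sum to at most $H_D\Pi^F$. With Lemma~\ref{lem:exist}, this proves the claims involving $H_D$.

Now let $p_t$ be optimal preannounced prices, and set
\[
e_t=\min_{s\le t}\big(p_s+c(t-s)\big),\qquad m_t=\min_{s\le t}p_s.
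\]
Then $\PA$ is at most the sum of $e_t$ over the pairs $(i,t)$ with $u_{i,t}\ge e_t$. We split this sum into three parts.

If $e_t\ge2cT$ then $e_t/2\le m_t\le e_t$. By (a), these pairs contribute at most $2R$.

At most $R/x$ valuations are $x$ or more. Integrating over $x$, the pairs with $c/T^2\le e_t<2cT$ contribute at most $(1+\ln(2T^3))R$.

Finally, take the pairs with $e_t<c/T^2$. By (b), small consumers contribute at most $R$. Each other consumer contributes less than $c/T$, and has some valuation of at least $c/T$. So together these consumers contribute at most $\Pi^F\le R$. The total is at most $(3\ln T+6)R$.
\end{proof}

\section{Computing Contingent Pricing Revenues}\label{sec:hard}
We now show that the market can simulate a PSPACE-hard sequential game. The obstacle is that a consumer who declines to buy can always buy later, so the market imposes no order of moves. We therefore represent a move by the decision to \emph{consume} a stored unit at a time when replacing it is too expensive. We first assume that the players start with such a unit, and then force them to buy it. From now on $c=1$.

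\subsection{A Knapsack Game}
We reduce from the problem of deciding a sentence
\[
\Phi:\qquad Q_1x_1\cdots Q_kx_k\quad \sum_{i=1}^k a_ix_i=a_0,
\]
where $x_i\in\{0,1\}$, each $Q_i$ is $\exists$ or $\forall$, and $a_1,\dots,a_k\ge1$ and $a_0\ge0$ are integers. Such problems are known to be PSPACE-hard \citep{travers,fearnley}.

To obtain this exact form, start from a quantified 3-CNF formula. For each clause, require its three literals and two new innermost existential variables to sum to $3$. Combine these equations as digits in base $6$. Complement the variables with negative coefficients, and delete those with coefficient zero. If the right-hand side is now negative, use any fixed false sentence instead.

By adding a variable, we may assume that $Q_1=\exists$ and $a_1=a_0+1$.

Let $n=k+3$ and $E=3\sum_{i=1}^ka_i+2$. Define weights and a capacity by
\[
w_i=3a_i\ \ (i\le k),\quad w_{n-2}=E+1,\quad w_{n-1}=E,\quad w_n=1,\quad C=E+3a_0.
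\]
In the \emph{knapsack game}, \emph{movers} $1,\dots,n$ choose $x_i\in\{0,1\}$ in turn. The \emph{slack} is $C-\sum_iw_ix_i$. Put $x_{n+1}=0$. Let $j(i)=n$ if $Q_i=\exists$, let $j(i)=n-1$ if $Q_i=\forall$, and let $j(i)=n+1$ if $i>k$. Mover $i$ receives a bonus $\beta_i>0$ if $x_i=1$. She also receives a prize $\sigma_{j(i)}$ if the slack is non-negative and $x_{j(i)}=0$.

In the \emph{strict} version, $\beta_i<\sigma_{j(i)}$ for all $i$. The \emph{tied} version differs only in that $\beta_1=\sigma_n$.

\begin{lemma}\label{lem:knap}
Under backward induction, movers $2,\dots,n$ always have a unique optimal choice, and the resulting slack is non-negative. In the strict version the outcome is unique, and the slack is zero if and only if $\Phi$ is true. In the tied version the outcome is unique if $\Phi$ is false. If $\Phi$ is true, mover $1$ is indifferent between an outcome with slack zero and one with positive slack.
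\end{lemma}
\begin{proof}
The first $k$ weights sum to less than $C$. Working backwards, as long as the capacity has not been exceeded, each of the last three movers chooses $1$ exactly when her weight fits. Let $z=\sum_{i\le k}a_ix_i$.

If $z<a_0$, mover $n-2$ fits and leaves room between $2$ and $E-1$. If $z>a_0$, the room already lies in this range. In both cases $x_{n-1}=0$, $x_n=1$, and the slack is positive. If $z=a_0$, then $x_{n-2}=0$, $x_{n-1}=1$, $x_n=0$, and the slack is zero.

So existential movers win their prize exactly when $z=a_0$, and universal movers exactly when $z\ne a_0$. A mover whose bonus is less than her prize chooses $0$ exactly when $0$ wins and $1$ loses. This evaluates $\Phi$. Finally, mover $1$ gets $\beta_1$ from $x_1=1$. From $x_1=0$ she gets $\sigma_n$ if $\Phi$ is true, and nothing otherwise.
\end{proof}

\subsection{A Distant Consumer}
The following device forces the retailer to make an irreversible choice. It is a consumer, the \emph{whale}, whose date is so distant that selling to her early wastes more in storage than the rest of the market is worth.

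\begin{lemma}\label{lem:whale}
Let the whale be a simple consumer with date $T$ and valuation $W$, and put $r_t=W-(T-t)$. Let $g<e<T$ with $r_g>0$. Suppose that no other consumer has a positive valuation after period $e$, and that the valuations in periods $g+1,\dots,e$ sum to less than $T-e$. Then the following hold at every history of every equilibrium.
\begin{enumerate}
\item[(a)] For $g\le t<T$, ending period $t$ with one unit is worth $r_t$ to the whale, and ending it with none is worth $0$. So if she is waiting, she buys when $p_t<r_t$ and does not when $p_t>r_t$. Once she has stock, she keeps a unit and pays nothing more.
\item[(b)] If she is waiting in period $t>g$, then $p_t\ge r_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use backward induction. Part (a) at $t$ follows from both parts at later periods. For (b), the retailer can guarantee $W$ by posting prohibitive prices until $T$. At a price below $r_t$ the whale buys. The revenue is then less than $r_t$ plus the remaining valuations of the others, and this is at most $W$.
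\end{proof}

\subsection{A Market with Initial Stocks}
Let $\delta=1/\sum_iw_i$, let $\omega_i=\delta w_i$ for $i\le n$, and let $\omega_{n+1}=1$. Set
\[
\ell=3n,\qquad s=60n\ell,\qquad \sigma_j=(\ell-\omega_j)/s,\qquad g=n+1.
\]
Take $\beta_i=1/s$, except that $\beta_1=\sigma_n$ in the tied version. Note that $1/s<\sigma_j<0.1$. Further, set
\begin{gather*}
Y=(n+1)(s+2)\ell,\qquad R_0=(n+1)(s+1)\ell,\\
W=4\ell(Y+1)+R_0-\delta\big(C+\tfrac12\big).
\end{gather*}
The market $\K$ is shown in Table~\ref{tab:K}. Consumers other than the movers and the whale are simple, and we call them \emph{ordinary}. The horizon $T_0$ is the integer for which $r_t=W-(T_0-t)$ satisfies $4\ell<r_g\le4\ell+1$. The integer $Z$ is the least one exceeding twice the sum of the valuations outside the first row of the table.

\begin{table}[ht]
\centering\small
\caption{The market $\K$. All other valuations are zero.}\label{tab:K}
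\begin{tabular}{|l|l|c|}
\hline
\textbf{Period} & \textbf{Consumers} & \textbf{Value}\\
\hline
Choice period $i$ & $Z$ ordinary consumers & $4\ell+2$\\
$(1\le i\le n)$ & mover $i$ & $\ell-g-\beta_i$\\
\hline
Gate period $g$ & $Y$ ordinary consumers & $4\ell$\\
\hline
Reading period $g+j$ & $s$ consumers: the movers with & $\ell+\sigma_j$\\
$(1\le j\le n+1)$ & \quad $j(i)=j$, the rest ordinary & \\
 & mover $j$ (ordinary if $j=n+1$) & $\ell$\\
\hline
$T_0$ & the whale & $W$\\
\hline
\end{tabular}
\end{table}

Each mover's valuations sum to less than $3\ell$, and those in the reading periods sum to less than $Y$. Since $W>4\ell(Y+1)$, we have $T_0-(2n+2)=W-r_g-(n+1)>Y$. So Lemma~\ref{lem:whale} applies with $e=2n+2$.

The idea is that $x_i=1$ means that mover $i$ keeps her unit. This lowers the revenue of the reading periods by $\omega_i$. If the total loss is too large, the retailer abandons those periods and waits for the whale. Put $R^*=nZ(4\ell+2)+W+\delta/2$.

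\begin{lemma}\label{lem:K}
Suppose that each mover starts with at most one unit, and nobody else has stock.
\begin{enumerate}
\item[(a)] In every equilibrium of $\K$, a mover who starts with a unit gets at least $n$, and a mover who does not gets at most $0.1$.
\item[(b)] Suppose all movers start with a unit. Each backward induction outcome of the knapsack game occurs in an equilibrium with revenue $R^*+\delta\cdot\mathrm{slack}$. If that outcome is unique, every equilibrium has this revenue.
\end{enumerate}
\end{lemma}
\begin{proof}
We work backwards through the three phases.

\emph{Reading periods.} Suppose that the whale has stock and no ordinary consumer does. We claim that, whatever the movers hold, the price lies in $I=[\ell-0.1,\ell+0.1]$.

Let $X$ be the number of ordinary consumers whose dates have not passed. A constant price guarantees $\ell X$. The remaining valuations, apart from the whale's, sum to less than $\ell X+5n\ell$. At least $s-n\ge50n\ell$ ordinary consumers have the current date. A price above $I$ loses all of them, and a price below $I$ leaves each a surplus of more than $0.1$. Either way the revenue is below $\ell X$, which proves the claim.

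At a price in $I$, no ordinary consumer buys before her date. Storing the unit would cost more than her valuation, and after discarding it she could gain at most $0.2$. So prices remain in $I$ throughout this phase, whatever the movers do.

Suppose mover $i$ enters the phase with $x_i\in\{0,1\}$ units. She has two valuations left, both in $I$, so purchases add at most $0.4$ to her autarky utility. Storing a unit that she has just bought, or one that she could now consume for value, loses at least $0.8$. Discarding her original unit before period $g+i$ loses at least $\ell-n$. Hence she consumes that unit, if she has it, in period $g+i$, and buys only for immediate consumption. Since $j(i)>i$, she has no stock in period $g+j(i)$.

Thus stocks do not depend on the prices chosen in $I$. By backward induction, the retailer faces a static problem in each period. In period $g+j$, the price $\ell+\sigma_j$ earns $(s+1)\ell-\omega_j$, and the price $\ell$ earns $(s+1-x_j)\ell$. So the price is $\ell$ if $x_j=0$, and $\ell+\sigma_j$ otherwise. The phase earns $R_0-\sum_i\omega_ix_i$. In period $g+j(i)$, mover $i$ gains $\sigma_{j(i)}(1-x_{j(i)})$.

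\emph{The gate.} Suppose mover $i$ enters period $g$ with $x_i\in\{0,1\}$ units, and nobody else has stock. The retailer can guarantee $W$. A price $p\le3\ell$ sells to the whale and earns at most $3\ell(Y+1)+Y<W$.

At a price $p\in(3\ell,4\ell]$, the whale buys, and otherwise only the $Y$ current consumers can buy. The movers keep their units, by the analysis above. The best revenue from such a price is
\[
4\ell(Y+1)+R_0-\sum_i\omega_ix_i\;=\;W+\delta\big(\mathrm{slack}+\tfrac12\big).
\]

Now take $p>4\ell$. By Lemma~\ref{lem:whale}, prices exceed $4\ell$ while the whale waits, so nobody else buys during that time. If she buys before $T_0$, the revenue is less than $W$. So these prices earn at most $W$, with equality only if nothing is sold before $T_0$.

Hence, if the slack is non-negative, the retailer posts $4\ell$ and the reading periods proceed as above. Otherwise it sells only to the whale, and mover $i$ consumes her unit, if she has one, in period $g+i$.

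\emph{Choice periods.} Suppose that only movers have stock. A constant price guarantees $4\ell+2$ from each remaining consumer in the first row of Table~\ref{tab:K}. By the choice of $Z$, the price therefore lies in $[4\ell+\frac32,\,4\ell+2]$.

At such a price only the $Z$ current consumers buy. A later consumer from the first row could not cover the storage cost, and could gain at most $\frac12$ after discarding the unit. The whale can gain at most $r_g\le4\ell+1$. Everyone else has valuations summing to at most $4\ell$.

So a mover without a unit gets at most her prize. A mover with a unit can get at least $\ell-2n=n$ by keeping it until period $g+i$. This proves (a). It also shows that period $i$ is the only choice period in which mover $i$ may give up her unit.

Keeping the unit from period $i$ to period $g+i$ yields $\ell-g$, which is $\beta_i$ more than consuming it. The movers' payoffs are therefore those of the knapsack game, up to constants. By Lemma~\ref{lem:knap} and backward induction, movers $2,\dots,n$ make their unique optimal choices at every price in the interval above. So does mover $1$, unless she is indifferent. In that case we may prescribe either choice for her at all these prices. The continuation is then independent of the price, and so the retailer posts $4\ell+2$. This proves (b).
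\end{proof}

The proof is unaffected if we add consumers whose valuations are all zero. Such consumers never pay, and the payoffs found above do not depend on their actions. The same remark applies to the next lemma.

\subsection{Removing the Initial Stocks}
We now use a second whale to make every mover buy a unit. For convenience, the new market $\G$ starts in period $-1$, and $\K$ occupies periods $1,\dots,T_0$.

Let $\Lambda$ be the least integer that exceeds the sum of the valuations in $\K$ plus $n(T_0+3)$. Set
\[
V=6\Lambda,\qquad Y'=\Lambda+2nV+1,\qquad P=2\Lambda(Y'+1)+nV+1+n/2.
\]
Add the following valuations to $\K$. All new consumers are simple.
\begin{itemize}
\item In period $0$, there are $Y'$ consumers with value $2\Lambda$.
\item In period $e'=T_0+1$, every mover has value $V$, and there are $2nV+2$ consumers with value $\frac12$.
\item In the last period $T'$, a second whale has value $W'=P-2\Lambda$. We choose $T'$ so that $r'_t=W'-(T'-t)$ satisfies $2\Lambda<r'_0\le2\Lambda+1$.
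\item In period $-1$, there are $Z'$ consumers with value $4\Lambda$. Here $Z'$ is the least integer exceeding the sum of all the other valuations.
\end{itemize}
The valuations in periods $1,\dots,e'$ sum to less than $Y'$, and $T'-e'=W'-r'_0-e'>Y'$. So Lemma~\ref{lem:whale} applies to the second whale from period $0$ onwards. Also $r'_{e'}<V$.

The numbers of periods and consumers, and the magnitudes of all valuations, are polynomial in $n$. Thus $\G$ can be built in polynomial time.

\begin{lemma}\label{lem:G}
Let $R^{**}=4\Lambda(Z'+n)+P+R^*$, and let all stocks in $\G$ be initially empty. Each backward induction outcome of the knapsack game occurs in an equilibrium with revenue $R^{**}+\delta\cdot\mathrm{slack}$. If that outcome is unique, every equilibrium has this revenue.
\end{lemma}
\begin{proof}
\emph{After period $0$.} Suppose the second whale has stock. The consumers with value $\frac12$ never carry a unit into period $e'$, as this costs $1$. In that period, the price $\frac12$ earns at least $nV+1$, and a higher price earns at most $nV$. So the price is $\frac12$ whatever the movers hold, and no mover carries a unit into that period either.

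Period $e'$ therefore adds the constant $nV+1+n/2$ to the revenue, and the constant $V-\frac12$ to each mover's utility. Play in periods $1,\dots,T_0$ is then an equilibrium of $\K$, with extra consumers whose valuations are zero. Conversely, any equilibrium of $\K$ can be played there.

\emph{Period $0$.} Suppose that $m$ movers have no stock, the other movers have one unit each, and nobody else has stock. At a price of at most $2\Lambda$, the second whale buys and the revenue is at most $P+\Lambda$. Undercutting $2\Lambda$ guarantees $P$.

The retailer can also guarantee $W'+mV$. It does so by selling only in periods $e'$ and $T'$, at prices just below $V$ and $W'$.

We claim that, after any price above $2\Lambda$,
\begin{equation}\label{eq:account}
\text{revenue}+\sum_{\text{consumers}}(\text{utility}-\text{autarky utility})\;\le\;W'+mV+\Lambda.
\end{equation}
Payments cancel on the left. So it suffices to bound, on each path of play, the value consumed less storage costs and autarky utilities. If the second whale buys by period $e'$, this is at most $r'_{e'}+Y'<W'$. Otherwise, by Lemma~\ref{lem:whale}, all prices up to $e'$ exceed $2\Lambda$, and the consumers with value $\frac12$ are not served. The value consumed is then at most $W'+nV$ plus the valuations in $\K$. Each mover with a unit has autarky utility at least $V-e'$. Inequality \eqref{eq:account} follows from the choice of $\Lambda$.

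If $m\ge1$, then $W'+mV>P+\Lambda$, so the price exceeds $2\Lambda$. The revenue is at least $W'+mV$, and every term of the sum in \eqref{eq:account} is non-negative. Hence \emph{a mover without stock gets at most $\Lambda$}.

If $m=0$, then by \eqref{eq:account} a price above $2\Lambda$ earns at most $P-\Lambda$. A price of at most $\Lambda$ also earns less than $P$. At a price in $(\Lambda,2\Lambda]$, the second whale buys and no consumer of $\K$ does. By Lemma~\ref{lem:K}(a), the movers keep their units. So $\K$ is entered with one unit per mover.

\emph{Period $-1$.} By the choice of $Z'$, the price lies in $[4\Lambda-1,4\Lambda]$. Apart from the $Z'$ current consumers, only the movers can gain this much from a unit; the second whale can gain at most $r'_0$. No mover buys two units, since her valuations sum to less than $7\Lambda$. So period $0$ starts in a state of the kind just analysed.

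A mover who buys and keeps a unit gets at least $V-(e'+1)-4\Lambda>\Lambda$. One who ends the period without stock gets at most $\Lambda$, whichever of the other movers buy. Hence every mover buys and keeps one unit.

If the knapsack outcome is unique, Lemma~\ref{lem:K}(b) fixes the revenue from $\K$. Otherwise, prescribe either of the equilibria of that lemma whenever $\K$ is entered as above, and extend it by Lemma~\ref{lem:exist}. In both cases the retailer posts $4\Lambda$ and then $2\Lambda$, which gives the stated revenue.
\end{proof}

\begin{theorem}\label{thm:hard}
Given a market and a rational $R$, it is PSPACE-hard to decide whether $\CP>R$. This holds even for markets in which $c=1$, each consumer has at most four positive valuations, and all equilibria have the same revenue.
\end{theorem}
\begin{proof}
Use the strict version of $\G$. By Lemmas~\ref{lem:knap} and~\ref{lem:G}, all equilibria have the same revenue, and it exceeds $R^{**}$ exactly when $\Phi$ is false. PSPACE is closed under complement.
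\end{proof}

\begin{theorem}\label{thm:nopure}
There is a market with no pure equilibrium.
\end{theorem}
\begin{proof}
Carry out the strict construction for the sentence $\exists x_1\forall x_2\ (x_1+x_2=1)$, without adding a leading variable. Make one change: move the choice valuation of mover~2 to period~1, and lower it by one to offset the extra storage.

The proofs above are unchanged, except that $x_1$ and $x_2$ are now chosen simultaneously. Consider the subgame in which $\K$ is entered with one unit per mover, the second whale has stock, and the price $4\ell+2$ has been posted. Mover~1 wins her prize if $x_1\ne x_2$, and mover~2 wins hers if $x_1=x_2$. The prizes exceed the bonuses. This is matching pennies, which has no pure equilibrium.
\end{proof}

\section{Approximating the Value of Commitment}\label{sec:approx}
The revenue gap in Theorem~\ref{thm:hard} is tiny. But a rising block shows that a tiny promise can be worth a logarithmic factor. We therefore place a rising block in front of the tied version of $\G$. If $\G$ has two equilibrium revenues, the choice between them can enforce the promise. This use of multiple equilibria at the end of a game is the idea of \citet{benoit}.

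\begin{theorem}\label{thm:approx}
For every fixed $\eps\in(0,1)$, it is PSPACE-hard to distinguish between markets with
\[
\CP\ge(1-\eps)\,\PA\qquad\text{and markets with}\qquad \CP\le\frac{\PA}{(1-\eps)\ln\max\{D,T\}}.
\]
Consequently, for every such $\eps$, it is PSPACE-hard to approximate $\CP$ within a factor of $(1-\eps)\ln D$.
\end{theorem}

By Lemmas~\ref{lem:knap} and~\ref{lem:G}, the tied version of $\G$ has the following property. If $\Phi$ is false, all its equilibria have the same revenue. If $\Phi$ is true, it has equilibria with revenues $R^-$ and $R^+\ge R^-+\delta$.

Let $B$ be an integer that bounds the sum of the valuations of $\G$, its number of periods, and its number of positive valuations. The new market has three consecutive parts:
\begin{itemize}
\item a rising block with $b=5B$ in periods $1,\dots,M$, whose other parameters we fix later;
\item $B+1$ simple consumers, the \emph{guards}, with date $M+1$ and value $U=M+1+3B$;
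\item the market $\G$, shifted to start in period $M+2$.
\end{itemize}
The guards will stop the retailer from selling early to the consumers of $\G$.

\begin{lemma}\label{lem:floors}
The following hold in every equilibrium, at every history in a period $t\le M+1$.
\begin{enumerate}
\item[(a)] A block consumer or guard with stock keeps a unit for her date and pays nothing more. A waiting block consumer buys if $p_t<t+4B$. A waiting guard buys if $p_t<t+2B$, and does not if $p_t>t+3B$.
\item[(b)] If a block consumer is waiting then $p_t\ge t+4B$. If a guard is waiting then $p_t\ge t+2B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use backward induction. Part (a) is clear for consumers with date $t$. For a block consumer with date $d>t$, ending the period with a unit is worth $t+5B+\eps_d$, and ending it with none is worth at most $B+\eps_d$. For a guard these amounts are $t+3B$ and at most $B$. This gives (a).

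For (b), suppose that $m$ block consumers and $m'$ guards are waiting. Let the retailer post $\max\{t+5B,\,t'+4B\}$ in each period $t'\in[t,M]$, and then undercut $U$. Each of the $m$ block consumers buys by her date, and no guard buys early. This guarantees $m(t+5B)+m'U$.

If $m\ge1$, a price $p<t+4B$ earns at most $mp+m'U+B$. If $m=0$ and $m'\ge1$, a price $p<t+2B$ earns at most $m'p+B$. Both amounts are below the guarantee.
\end{proof}

Call a history \emph{clean} if no guard and no consumer of $\G$ has stock.

\begin{lemma}\label{lem:clean}
Take an equilibrium in which $\G$ yields revenue $R$ whenever its consumers enter it without stock. At a clean history in a period $t\le M+1$, no price earns more than $R$ plus the valuations of the waiting block consumers and guards.
\end{lemma}
\begin{proof}
At a price of at most $B$, all guards buy at once. This loses at least $(B+1)(U-B)>B$, which is more than the consumers of $\G$ can pay.

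For a higher price, let $\pi$ be the probability that all guards have stock at the end of some period up to $M$. Until that happens or $\G$ starts, prices exceed $B$ by Lemma~\ref{lem:floors}, and the consumers of $\G$ buy nothing. So these consumers pay at most $R+\pi B$ in expectation. Each guard has expected storage cost at least $\pi$, so she pays at most $U-\pi$. There are $B+1$ guards, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $\rho=\delta/(2K^2S)$.

\emph{Suppose $\Phi$ is false.} Let $R$ be the unique equilibrium revenue of $\G$, and take any equilibrium of the new market. At a clean history with no block consumer waiting, the retailer can guarantee $(B+1)U+R$ by selling nothing before period $M+1$. By Lemma~\ref{lem:clean}, it earns exactly this.

We claim that $p_t\ge v(t)$ at every clean history at which $m\ge1$ block consumers are waiting. By Lemma~\ref{lem:floors}, we have $p_t\ge t+4B$. At such prices neither guards nor consumers of $\G$ buy, so the history stays clean. By backward induction, at a price $p\in[t+4B,v(t))$ all $m$ consumers strictly prefer to buy now. The revenue is then $mp+(B+1)U+R$, and a slightly higher price would be better. This proves the claim.

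So Lemma~\ref{lem:run} applies, and
\begin{equation}\label{eq:no}
\CP\le F+1+(B+1)U+B.
\end{equation}

\emph{Suppose $\Phi$ is true.} Consider the following plan. The retailer posts $t+b$ in each period $t\le M$, and $U$ in period $M+1$. Block consumers and guards buy on their dates. Then the equilibrium of $\G$ with revenue $R^+$ is played.

If the retailer is the first to deviate before $\G$ starts, play switches at once to an equilibrium in which $\G$ yields $R^-$ whenever its consumers enter it without stock. One exists by Lemma~\ref{lem:exist}. After a deviation by consumers, any equilibrium is played.

Under the plan, the retailer earns at least the valuations of the waiting block consumers and guards, less $K\rho$, plus $R^+$. Since $K\rho\le\delta$, Lemma~\ref{lem:clean} shows that it cannot gain by deviating.

By Lemma~\ref{lem:floors}, a block consumer with date $d$ who buys early gets at most $\eps_d$, which is what the plan gives her. She gets nothing if she declines to buy on her date. A guard gets zero under the plan, and less if she buys early. A consumer of $\G$ who buys before $\G$ starts gets negative utility. So the plan is an equilibrium, and $\CP\ge S$.

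\emph{Choice of the block.} Let $r$ be a large constant, and put $M=B^r$ and $J=B^{r+2}$. For each $d\le M$, let exactly $\lfloor J/(d+b)\rfloor$ block consumers have date at least $d$. Then $F\le J$, and
\[
S\;\ge\;\sum_{d=1}^M\Big\lfloor\frac{J}{d+b}\Big\rfloor\;\ge\;J\ln\frac{M}{6B}-M\;\ge\;J\big((r-1)\ln B-3\big).
\]
We also have $(B+1)U+B\le11J/B$ and $\max\{D,T\}\le J$. Whether or not $\Phi$ is true,
\[
S\le\PA\le S+1+11J/B.
\]
We may take $B$ larger than any given constant. If $\Phi$ is true, then $\CP\ge S\ge(1-\eps)\PA$. If $\Phi$ is false, then \eqref{eq:no} gives
\[
\frac{\PA}{\CP}\;\ge\;\frac{(r-1)\ln B-3}{1+12/B}\;\ge\;(1-\eps)(r+2)\ln B\;=\;(1-\eps)\ln J,
\]
once $r$ and $B$ are large enough in terms of $\eps$. The market has polynomial size, since $B$ can be taken polynomial in $n$ and each $\eps_t$ has polynomially many bits.

The last claim of the theorem follows by taking $\eps$ smaller, because $\PA$ can be computed in polynomial time \citep{brv}.
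\end{proof}

\section{Conclusions and future research}
For indivisible storable goods, commitment can multiply the retailer's best equilibrium revenue by a factor approaching $H_D$, and by no more. In a given market, it is PSPACE-hard to tell whether the factor is close to $\ln D$ or barely exceeds one. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, the algorithms known for preannounced prices and for durable goods have no counterpart for contingent pricing of storable goods.

Several questions remain. We have not shown that our hard markets have pure equilibria in all their subgames, and the complexity of deciding whether a pure equilibrium exists is open. We also do not know whether $\CP$ can be approximated arbitrarily well in polynomial space. Theorem~\ref{thm:approx} concerns the retailer's best equilibrium, and it would be interesting to obtain a similar gap for Markov equilibria. Our reductions use many consumers, many periods and valuations of high precision, so restricting any of these might lead to efficient algorithms. Finally, the worst-case value of commitment over $T$ periods lies between $H_T$ and $3\ln T+6$, and its leading constant is unknown.

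\end{document}
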